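# Synchronous Uniform Consensus with General Omission Failures Has an Ex Post Nash Equilibrium Exactly When $n>3t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fault-tolerant rational consensus usually assumes that agents cannot predict the failures or the preferences of others. We determine when both assumptions can be dropped. Consider a synchronous system of $n$ agents with private channels, in which up to $t\ge 1$ agents suffer general omission failures according to a pattern fixed in advance. Every agent, faulty or not, prefers its own value to any other, and prefers consensus to no consensus. Fairness is not required. We prove that uniform consensus can be an ex post Nash equilibrium, that is, an equilibrium for every input vector and every failure pattern, if and only if $n>3t$. This is the threshold for Byzantine failures, but here signatures do not lower it. For coalitions of up to $k$ agents that share a preference, pool their information and lose no messages among themselves, the exact threshold is $n>2t+\max(t,k)$. Our protocol takes $t+4$ rounds, has polynomial cost and needs no cryptographic assumption. We also determine exactly which order statistics of the inputs such a protocol can decide in failure-free runs. For example, with $n$ odd and single deviators, majority voting is possible exactly when $n>4t$.

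**Keywords:** Consensus; Game Theory; Omission Failures; Ex Post Equilibrium; Distributed Computing

## 1. Introduction

In uniform consensus, processes must agree on one of their inputs, and even a faulty process may not decide differently. Under general omission failures, a faulty process may fail to send or receive any of its messages. If all processes follow the protocol, the problem can be solved in a synchronous system exactly when $n>2t$ [11, 12].

Omission failures are awkward when the processes are rational agents who care which value is chosen. A lost message can be blamed on either end of its link, so an agent can discard messages and look like a victim. Zhang, Shen and Zhao [1] introduced rational uniform consensus in this model and gave a protocol for $n>2t+1$. Their equilibrium analysis assumes that both the initial preferences and the failure patterns are *blind*, meaning that agents cannot predict them. An agent who knows what its rivals want, or which links are unreliable, is not covered.

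The guarantee that needs no such assumption is *ex post Nash equilibrium*: no agent gains by deviating, even if it knows all inputs and all failures. Halpern and Vilaça [2] proved that *fair* consensus has no such equilibrium, even with one crash. Their result is sometimes quoted without the fairness hypothesis (see, e.g., [6]). To our knowledge, no ex post equilibrium for consensus was known that tolerates even one crash at an arbitrary time.

We show that such equilibria exist, and we find their exact resilience under omission failures. Throughout, the system is synchronous, $t\geq 1$, the failure pattern is fixed in advance, and faulty agents are strategic too. Our contributions are as follows.

- We give a $(t+4)$-round uniform consensus protocol that is an ex post Nash equilibrium whenever $n>3t$. It handles any finite ordered value set, with the utilities of [1, 2] or more general single-peaked ones. For $n>2t+\max(t,k)$, it resists coalitions of up to $k$ agents that share a preference, pool their information and lose no messages among themselves. Crashes are a special case of omissions, so fairness cannot be removed from the theorem of [2].
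- We prove that both bounds are tight, even for non-uniform consensus and for randomized protocols with unbounded running time. For $n\le 3t$, the profitable deviation is simply to stop using one link. Signatures therefore do not help, and the resilience $n>2t+1$ of [1] cannot in general be kept once blindness is removed.
- We characterize the values of $q$ for which an equilibrium can decide the $q$-th largest input in all failure-free runs. We also show that randomization is necessary, and that the restriction on lost messages inside a coalition cannot be dropped.

Both bounds come from the symmetry of omissions pointed out in [1]. Suppose that there are two values and that the ends of a link prefer different ones. Either end can pretend that the link has failed, so its failure must leave the distribution of the decision unchanged. Each side must therefore establish its strength using only its own links. This forces one side of a close vote to have more than $2t$ members, while the other needs more than $t$.

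### 1.1 Related Work

The first line of work studies agents who prefer consensus. Abraham, Dolev and Halpern [4] obtain ex post equilibria for leader election without failures. Afek et al. [5] and Harel et al. [6] study building blocks and large coalitions. Clementi et al. [7] treat fair consensus in the gossip model. The positive results of [1, 2] depend on probabilistic assumptions about the environment. Bei, Chen and Zhang [3] need no prior, but they count only deviations that preserve consensus under every crash pattern. Without that restriction, they rule out deterministic protocols for arbitrary rankings of at least three values. They also prove an impossibility for colluders who have extra communication. Our Theorem 4 gives analogues of these two results.

A second line considers agents who may want disagreement [8, 9], or mixes rational and Byzantine agents [10]. The expression $2t+k$ also appears in [9], where it comes from partial synchrony and a preference for disagreement. Our model has neither.

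A third line concerns the decision rule. With a trusted center, order statistics are strategyproof for single-peaked preferences [15]. Agreement near the median has been studied without incentives [16]. Our protocol must also prevent agents from manipulating which votes are counted.

We borrow several tools. Ignoring a message is the deviation used in the impossibility proofs of [2, 3]. Random numbers serve as evidence of receipt, backed by punishment, in [1, 2, 3]. Our version of this device draws on one-time signatures [17] and information checking [18]. Our relay rule is a monotone variant of that of Dolev and Strong [14]. One step of the lower bound is a two-generals argument [19]. The classical bound $n>3t$ for Byzantine agreement without signatures is from [13].

### 1.2 Road Map

Section 2 defines the model. Section 3 gives the protocol and its proof. Section 4 proves the lower bounds and the characterization. Section 5 lists open problems.

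## 2. Model

The agents $N=\{1,\dots,n\}$ communicate in synchronous rounds $1,2,\dots$ over private pairwise channels. In each round, an agent sends at most one message to each agent, then receives, then computes. A receiver knows the sender of each message. Agents have private coins and unbounded computing power. We fix $1\le t<n$ and $k\ge1$, and write
$$\mu=t+\max(t,k).$$

### 2.1 Failure Model

A *slot* is a triple $(i,j,r)$ with $i\ne j$. It carries the round-$r$ message from $i$ to $j$. A *failure pattern* $F=(T,D)$ consists of a set $T$ of at most $t$ *faulty* agents and a set $D$ of *lost* slots, each with at least one end in $T$. All other slots are *delivered*. An agent always receives its own messages, and a sender is not told whether its message was lost.

Failures may be transient. Our lower bounds use only patterns in which a failed direction of a link never recovers.

### 2.2 Consensus

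Agent $i$ has an initial preference, or input, $v_i\in V=\{0,\dots,m\}$, where $m\ge1$. A *context* is a pair $(F,v)$ of a failure pattern and an input vector. It is fixed before any coins are tossed.

An agent decides at most once, either on a value or on the punishment symbol $\perp$. A protocol solves *uniform consensus* if, in every context, the following hold with probability 1 when all agents follow it.

- **Termination:** every nonfaulty agent decides.
- **Validity:** every decision is the input of some agent.
- **Uniform Agreement:** all agents that decide, faulty or not, decide the same value.

It solves *consensus* if agreement is required only among nonfaulty agents.

### 2.3 Rational Agents

The *outcome* of a run is $x\in V$ if every nonfaulty agent decides $x$, and is $\perp$ otherwise. As in [1], every agent, including a faulty one, has a utility that depends on the outcome. For constants $\beta_0>\beta_1>\beta_2$, we assume
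$$u_i(v_i)=\beta_0,\qquad \beta_1\le u_i(x)<\beta_0\ \text{ for }x\in V\setminus\{v_i\},\qquad u_i(\perp)=\beta_2 .$$
We also assume that $u_i(x')\le u_i(x)$ whenever $x$ lies between $v_i$ and $x'$. The utilities of [1, 2] are the special case in which $u_i(x)=\beta_1$ for all values $x\neq v_i$. In that case any ordering of $V$ will do.

A *coalition* in a context $(F,v)$ is a nonempty set $C$ of agents with the same input, such that no slot with both ends in $C$ is lost. Thus any single agent is a coalition, faulty or not. So is any set of nonfaulty agents with the same input. The common-input convention follows [3].

A coalition acts as one entity. Its members instantly pool their coins and everything they receive, and they may send arbitrary messages. Their slots remain subject to $F$.

**Definition 1.** A protocol is a *$k$-resilient ex post equilibrium* if, in every context, no coalition of at most $k$ agents has a strategy that raises the expected utility of any member, when all other agents follow the protocol. The strategy may depend on the context. For $k=1$, this is an *ex post Nash equilibrium*.

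## 3. Ex Post Rational Uniform Consensus with General Omission Failures

In this section we fix integers $q$ and $L$ with
$$\mu<q\le n-t,\qquad L\ge\frac{\beta_0-\beta_2}{\beta_1-\beta_2}.\tag{1}$$
Such a *quota* $q$ exists exactly when $n>2t+\max(t,k)$. It satisfies $q\ge 2t+1$ and $q>t+k$.

### 3.1 An Ex Post Rational Uniform Consensus in Synchronous Systems

The protocol decides the largest $x$ such that the agents with input at least $x$ can prove that they number at least $q$. It has three ingredients.

1. A proof uses only messages among those agents. Agents who want a smaller value therefore have nothing useful to withhold.
2. If a proof exists in the true communication pattern, then every nonfaulty agent obtains one.
3. Inventing a proof requires guessing a random number, and a wrong guess is punished.

We first define proofs combinatorially. Let $G$ be a set of slots from rounds $1,\dots,t+2$. Write $i\to_r j$ if $i=j$ or $(i,j,r)\in G$.

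Given a set $Q\subseteq N$ and an *origin* $o\in Q$, define sets $K_r(j)$ for $j\in Q$ as follows. Put $K_2(o)=\{o\}$ and $K_2(j)=\emptyset$ for $j\ne o$. For $3\le r\le t+2$, put
$$U_r(j)=\{j\}\cup\bigcup_{i\in Q:\ i\to_r j}K_{r-1}(i),\qquad
K_r(j)=\begin{cases}U_r(j)&\text{if }|U_r(j)|\ge r-1,\\ \emptyset&\text{otherwise.}\end{cases}$$
Call $j$ *active at time $r$* if $K_r(j)\neq\emptyset$.

**Definition 2.** The pair $(Q,o)$ is a *certificate* in $G$ if:

- **(C1)** every $j\in Q$ has at least $q$ agents $h\in Q$ with $h\to_1j$ and $j\to_1h$;
- **(C2)** $j\to_2o$ for every $j\in Q$;
- **(C3)** some member of $Q$ is active at time $t+2$.

For $S\subseteq N$, the predicate $\Phi(G,S)$ holds if $G$ has a certificate with $Q\subseteq S$.

Next we describe how agents collect evidence about inputs and delivered slots. A *statement* is a value in $V$ or a slot from rounds $1,\dots,t+2$. Each agent $h$ draws independent uniform *nonces* from $\{1,\dots,L\}$:

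- $y[h,j,s]$, for every agent $j$ and statement $s$;
- $z[h,j,w]$, for all agents $j$ and $w$.

In round 1, $h$ sends $y[h,j,s]$ to $j$ only, and sends $z[h,j,w]$ to $j$ and $w$ only.

Let $H_j$ be the set of agents, including $j$, from which $j$ receives a correctly formatted round-1 message. The *signature* of $j$ on $s$ is the indexed list
$$\mathrm{sig}_j(s)=\big(y[h,j,s]\big)_{h\in H_j}.$$
There are three kinds of *records*. Each names a fact and gives claimed values for certain nonces.

| Fact | Claimed evidence |
|---|---|
| Agent $j$ has input $x$ | $\mathrm{sig}_j(x)$ |
| Slot $e=(h,j,1)$ was delivered | $(z[h,j,w])_{w\in N}$ and $\mathrm{sig}_j(e)$ |
| Slot $e=(i,j,r)$ was delivered, $2\le r\le t+2$ | $\mathrm{sig}_i(e)$ and $\mathrm{sig}_j(e)$ |

A record is *well formed* if it has this format and each of its signatures is indexed by at least $q$ agents. Each agent $j$ keeps a store $M_j$, which accepts exactly the well-formed records offered to it. Claimed nonces are not compared with the true ones until the last round.

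---

**Algorithm 1.** Protocol of agent $j$ with input $v_j$ and quota $q$.

**Round 1.**

1. Draw and send the nonces.
2. Create a record of the input $v_j$, and a record of $(h,j,1)$ for each $h\in H_j\setminus\{j\}$. Offer these records to $M_j$.

**Rounds $r=2,\dots,t+3$.**

3. Send $M_j$ to each other agent $i$. If $r\le t+2$, attach $\mathrm{sig}_j((j,i,r))$. This signature is not stored and is sent in no other slot.
4. For each message received from another agent $i$, offer its records to $M_j$. If $r\le t+2$, also offer a record of $(i,j,r)$, made from the attached signature and $\mathrm{sig}_j((i,j,r))$.

**End of round $t+3$.**

5. Let $G_j$ be the set of slots with a record in $M_j$. Let $S_j(x)$ be the set of agents for which $M_j$ records an input of at least $x$.
6. Let $d_j$ be the largest $x\in V$ with $\Phi(G_j,S_j(x))$, or $0$ if there is none.

**Round $t+4$.**

7. Send $(M_j,d_j)$ to all agents, including $j$.
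8. If a received store gives a wrong value for a nonce that $j$ drew or received in round 1, decide $\perp$.
9. Otherwise, if at least $n-t$ agents reported the same value $d$, decide $d$. If there is no such value, halt without deciding.

---

The value in line 9 is unique because $n>2t$.

### 3.2 Proof of the Protocol

Fix a context $(F,v)$ with $F=(T,D)$. Let $G_F$ be the set of delivered slots from rounds $1,\dots,t+2$, and let $S(x)=\{j:v_j\ge x\}$. We first establish the properties of certificates.

**Lemma 1.** *Whether $(Q,o)$ is a certificate depends only on slots with both ends in $Q$. The sets $K_r(j)$ can only grow when $G$ or $Q$ grows. The predicate $\Phi(G,S)$ is monotone in $G$ and $S$, and is computable in polynomial time.*

*Proof.* The first claim is immediate, and the second follows by induction on $r$. Conditions (C1) and (C2) survive the addition of slots, so $\Phi$ is monotone.

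A union of sets satisfying (C1) also satisfies (C1). For each $o\in S$, it therefore suffices to test the largest subset of $\{j\in S:j\to_2o\}$ that satisfies (C1). This subset is found by repeatedly deleting agents that violate the condition. ∎

**Lemma 2 (Message Passing).** *Let $o\in Q$ and $|Q|\ge q$, and compute the sets $K_r(j)$ in $G_F$. Suppose that $o$ is nonfaulty, or that (C3) holds. Then some nonfaulty member of $Q$ is active at time $t+2$.*

*Proof.* By induction, every element of $K_r(j)$ other than $j$ was active before time $r$. A nonempty $K_{t+2}(j)$ has at least $t+1$ elements, so one of them is nonfaulty. Under either hypothesis, then, some nonfaulty agent is active at some time.

Let $r$ be the earliest such time, and let $h$ be a nonfaulty agent active at time $r$. If $r=t+2$, we are done. Otherwise, $|K_r(h)|\ge r-1$, and $h$ is the only nonfaulty element of $K_r(h)$. Every other nonfaulty $j\in Q$ satisfies $h\to_{r+1}j$. Hence $|U_{r+1}(j)|\ge r$, and $j$ is active at time $r+1$. Such a $j$ exists because $Q$ has at least $q-t\ge t+1$ nonfaulty members. This settles the case $r+1=t+2$.

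If $r+2\le t+2$, then for each nonfaulty $j\in Q$, the set $U_{r+2}(j)$ contains all nonfaulty members of $Q$. It thus has at least $t+1$ elements. Since $j$ always hears itself, it is active at every time from $r+2$ through $t+2$. ∎

By Lemma 2, any $q$ nonfaulty agents form a certificate in $G_F$, with any one of them as origin. In particular $\Phi(G_F,S(0))$ holds, since $S(0)=N$ and $q\le n-t$. We may therefore define
$$d^*=\max\{x\in V:\Phi(G_F,S(x))\}.$$

**Lemma 3.** *The value $d^*$ is the input of some agent. It is at least the $q$-th largest input of a nonfaulty agent, and at most the $q$-th largest input overall.*

*Proof.* The predicate $\Phi(G_F,S)$ holds if $S$ contains $q$ nonfaulty agents, and fails if $|S|<q$. This gives both inequalities. The set $S(d^*)$ is nonempty. If no agent had input $d^*$, we would have $d^*<m$ and $S(d^*+1)=S(d^*)$, contradicting maximality. ∎

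Now let $C$ be empty or a coalition of size at most $k$. Let $C$ use any strategy, while all other agents follow Algorithm 1. Call the agents outside $T\cup C$ *reliable*. Any $q$ agents include a reliable one, since $q>t+k$.

**Lemma 4 (Certificates Cannot Be Suppressed).** *If $\Phi(G_F,S(x)\setminus C)$ holds, then $d_u\ge x$ for every reliable agent $u$.*

*Proof.* Let $(Q,o)$ be a certificate in $G_F$ with $Q\subseteq S(x)\setminus C$. All members of $Q$ follow the protocol. By (C1), each $j\in Q$ has $|H_j|\ge q$. Hence each member stores its own input record. Likewise, each slot of $G_F$ inside $Q$ is recorded by its receiver in the round of that slot.

We claim that if $j$ is active at time $r$ in $G_F$, then after round $r$:

1. $M_j$ records the inputs of all members of $Q$, and enough slots to witness (C1) and (C2);
2. the set $K_r(j)$ computed from the slots in $M_j$ contains the set $K_r(j)$ computed in $G_F$.

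For $r=2$ we have $j=o$. By (C2), $o$ receives the round-1 store of every member of $Q$ and records the round-2 slots that carried these stores. Both claims follow.

For $r>2$, agent $j$ obtains the store of each $i\in Q$ that is active at time $r-1$ and satisfies $i\to_rj$. There is at least one such $i$, because $|U_r(j)|\ge2$. This gives claim 1. Agent $j$ also records $(i,j,r)$ for each such $i\ne j$. Claim 2 follows from the induction hypothesis and Lemma 1.

By Lemma 2, some nonfaulty $j\in Q$ is active at time $t+2$. Its store then witnesses the certificate and the inputs of its members. This store reaches $u$ in round $t+3$, so $\Phi(G_u,S_u(x))$ holds. ∎

For the opposite direction, call the following nonces *hidden*:

- $y[w,j,s]$, where $w,j\notin C$ and $s$ is a lost slot or a value other than $v_j$;
- $z[h,j,w]$, where $h,w\notin C$ and $(h,j,1)$ is lost.

The set of hidden nonces depends only on the context and on $C$. Call a record *forged* if it claims a value, right or wrong, for a hidden nonce that some reliable agent drew or received in round 1.

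**Lemma 5.** *Through round $t+3$, the view of $C$ and the stores of all agents outside $C$ are determined by the random choices other than the hidden nonces. If $C=\emptyset$, no record is forged.*

*Proof.* In round 1, hidden nonces reach only agents outside $C$. Such an agent $j$ signs no value other than $v_j$. It signs an incoming slot only after receiving a message in it. It sends its signature on an outgoing slot only in that slot. So if the slot is lost, the signature reaches nobody and enters no store.

Agent $j$ places its copy of $z[h,j,w]$ in a record only if $(h,j,1)$ was delivered. It never forwards the copies of $z$-nonces that it holds only for checking. Finally, it compares no nonces before round $t+4$. Both statements follow by induction on the rounds. ∎

**Lemma 6 (Certificates Cannot Be Invented).** *Let $u\notin C$, and suppose that $M_u$ contains no forged record after round $t+3$. If $\Phi(G_u,S_u(x))$ holds, then so does $\Phi(G_F,S(x)\cup C)$.*

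*Proof.* Every signature in a well-formed record has an entry indexed by a reliable agent, and that agent drew the corresponding nonce. So $M_u$ contains no signature attributed to an agent $j\notin C$ on a lost slot or on a value other than $v_j$. This has two consequences.

First, $S_u(x)\subseteq S(x)\cup C$.

Second, suppose that a lost slot $(h,j,r)$ lies in $G_u$. Its record contains a signature attributed to $j$, so $j\in C$. No slot inside $C$ is lost, so $h\notin C$. The record therefore contains no signature attributed to $h$, and so $r=1$. In summary,
$$(h,j,r)\in G_u\cap D\quad\Longrightarrow\quad r=1,\ \ h\notin C,\ \ j\in C.\tag{2}$$

Let $(Q,o)$ be a certificate in $G_u$ with $Q\subseteq S_u(x)$. Suppose that some lost slot $(h,j,1)\in G_u$ has $h\in Q$. By (C1), at least $q$ agents $w$ satisfy $h\to_1w$ in $G_u$. Choose a reliable one. Either $w=h$, or $(h,w,1)$ was delivered, by (2). In both cases $w$ knows $z[h,j,w]$. This nonce is hidden, and the record of $(h,j,1)$ claims a value for it. That record is forged, a contradiction.

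Hence every slot of $G_u$ inside $Q$ belongs to $G_F$. By Lemma 1, $(Q,o)$ is a certificate in $G_F$. ∎

**Theorem 1.** *Assume (1). If all agents follow Algorithm 1, it solves uniform consensus in $t+4$ rounds and always decides $d^*$. In failure-free runs, this is the $q$-th largest input. Communication and computation are polynomial in $n$, $|V|$ and $\log L$.*

*Proof.* Apply Lemmas 4–6 with $C=\emptyset$. Every nonfaulty agent $u$ computes $d_u=d^*$. All claimed nonces are correct, so nobody decides $\perp$.

**Termination:** each nonfaulty agent receives $d^*$ from all nonfaulty agents, and there are at least $n-t$ of them.

**Uniform Agreement:** any $n-t$ reports include one from a nonfaulty agent. So every agent that decides, decides $d^*$.

**Validity:** this follows from Lemma 3, as does the statement about failure-free runs.

A round-1 message contains $O(n^2t+|V|)$ nonces. A store contains $O(n^2t)$ records, each with $O(n)$ nonces. Lemma 1 bounds the computation. ∎

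**Theorem 2.** *Assume (1). Algorithm 1 is a $k$-resilient ex post equilibrium.*

*Proof.* Fix a context and a coalition $C$ of size at most $k$, with common input $c$. Fix any strategy for $C$, and let $i\in C$. By Theorem 1, following the protocol gives $i$ utility $u_i(d^*)\ge\beta_1$. The outcome $\perp$ is worse.

Suppose that a run has outcome $x\in V$. Then a reliable agent decided $x$ after receiving at least $n-t\ge q$ reports of $x$. One of these came from a reliable agent. Therefore
$$x=d_u\quad\text{for some reliable agent }u.\tag{3}$$

- *Case 1: $c=d^*$.* Agent $i$ already receives the maximum utility.

- *Case 2: $c<d^*$.* Then $S(d^*)$ is disjoint from $C$. By Lemma 4 and (3), every outcome $x\in V$ satisfies $c<d^*\le x$. Hence $u_i(x)\le u_i(d^*)$.

- *Case 3: $c>d^*$.* Condition on all random choices except the hidden nonces. By Lemma 5, this fixes the stores of the reliable agents after round $t+3$. The hidden nonces remain independent and uniform.

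  - *Case 3.1: no reliable agent stores a forged record.* Suppose that a reliable $u$ has $d_u>d^*$. Lemma 6 gives $\Phi(G_F,S(d_u)\cup C)$. But $S(d_u)\cup C\subseteq S(d^*+1)$, which contradicts the definition of $d^*$. So by (3), every outcome $x\in V$ satisfies $x\le d^*<c$. Hence $u_i(x)\le u_i(d^*)$.

  - *Case 3.2: some reliable $u$ stores a forged record.* The record claims a fixed value for a hidden nonce known to a reliable agent $w$. Agent $w$ receives $M_u$ in round $t+4$, and decides $\perp$ unless the claim is right. The claim is right with probability at most $1/L$. By (1), the conditional expected utility of $i$ is at most
  $$\frac1L\,\beta_0+\Big(1-\frac1L\Big)\beta_2\le\beta_1\le u_i(d^*).$$

In no case does $i$ gain. ∎

## 4. Optimality of the Protocol

### 4.1 Necessary Conditions

Fix a consensus protocol that is a $k$-resilient ex post equilibrium. It need not be uniform or have bounded running time.

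We use only inputs $v\in\{0,1\}^n$. By validity, the outcome is then $0$ or $1$ when everyone follows the protocol. Let $p(F,v)$ be the probability of outcome $1$, and let $P(v)$ be this probability when there are no failures. Agents with input 1 strictly prefer a larger $p$, and agents with input 0 strictly prefer a smaller $p$. Let $A$ and $B$ be the sets of agents with inputs $1$ and $0$, respectively.

Note that $p(F,v)$ is the probability that any one fixed nonfaulty agent decides 1. So two patterns with the same lost slots and a common nonfaulty agent have the same value of $p$.

If $i$ or $j$ is faulty in $F$, let $F+ij$ be the pattern obtained by also losing every slot between $i$ and $j$. We call this *cutting the link* $ij$.

**Lemma 7 (Link Symmetry).** *Suppose that $i$ or $j$ is faulty in $F$. If $v_i=1$, then $p(F+ij,v)\le p(F,v)$. If $v_i=0$, the reverse inequality holds. In particular, cutting such a link between $A$ and $B$ does not change $p$.*

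*Proof.* In context $(F,v)$, agent $i$ can send nothing to $j$, ignore everything from $j$, and otherwise follow the protocol. The decisions are then distributed as in context $(F+ij,v)$. This deviation cannot benefit $i$. For the last statement, apply the inequalities at both ends of the link. ∎

**Lemma 8.** *If $|A|\le t$, then $P(v)=0$.*

*Proof.* Declare $A$ faulty, and cut the links between $A$ and $B$ one at a time. By Lemma 7, $p$ remains equal to $P(v)$. The agents in the nonempty set $B$ now cannot distinguish $v$ from the all-zero input vector. By validity, they decide 0. ∎

For $|Z|\le t$, let $F_Z$ be the pattern in which $Z$ is faulty and every slot with an end in $Z$ is lost. The value $p(F_Z,v)$ does not depend on the inputs of $Z$. The next lemma says that a side with at most $\mu$ members loses nothing when one of them is silenced.

**Lemma 9.** *Suppose that $t<|A|\le\mu$ and $B\ne\emptyset$. Then $p(F_{\{\ell\}},v)\ge P(v)$ for every $\ell\in A$.*

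*Proof.* Choose $Z\subset A$ with $\ell\in Z$ and $|Z|=t$, and put $X=A\setminus Z$. Then $1\le|X|\le\max(t,k)$.

Starting from $F_{\{\ell\}}$, declare all of $Z$ faulty and cut its remaining links. Each of them has an end with input 1, so Lemma 7 gives $p(F_{\{\ell\}},v)\ge p(F_Z,v)$. It remains to show that $p(F_Z,v)\ge P(v)$.

*Case 1: $|X|\le t$.* For $r,s\ge0$, let $D(r,s)$ consist of the slots from $X$ to $Z$ after round $r$ and the slots from $Z$ to $X$ after round $s$. These losses are allowed with $Z$ as the faulty set, and also with $X$ as the faulty set. In both patterns $B$ is nonfaulty, so they have the same value of $p$. Call it $\pi(r,s)$. We show that for every $r\ge1$,
$$\pi(r,r)=\pi(r-1,r)=\pi(r-1,r-1).\tag{4}$$

For the first equality, take $Z$ as the faulty set. In both patterns, cut all links between $Z$ and $B$. By Lemma 7, neither probability changes. The two patterns now differ only in what $Z$ receives in round $r$. Nothing that $Z$ sends after round $r$ leaves $Z$. So $B$ cannot distinguish the patterns.

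For the second equality, take $X$ as the faulty set instead. Starting from $D(r-1,r)$ and $D(r-1,r-1)$, cut all links between $X$ and $B$. Again neither probability changes. The two patterns now differ only in what $X$ receives in round $r$. Nothing that $X$ sends after round $r-1$ leaves $X$. So $B$ cannot distinguish them either. This proves (4).

Hence $\pi(0,0)=\pi(r,r)$ for every $r$. Under $D(r,r)$, the first $r$ rounds are failure-free. So $|\pi(r,r)-P(v)|$ is at most the probability that a fixed agent of $B$ is undecided after $r$ failure-free rounds. By termination, this tends to 0. Thus $\pi(0,0)=P(v)$.

Finally, start from $D(0,0)$ with $Z$ faulty, and cut the links between $Z$ and $B$. This leaves $p$ unchanged and disconnects $Z$ from all other agents. Messages inside $Z$ no longer affect the outcome, so $p(F_Z,v)=P(v)$.

*Case 2: $t<|X|\le k$.* Let $F'$ be the pattern in which $Z$ is faulty and exactly the links between $Z$ and $B$ are cut. By Lemma 7, $p(F',v)=P(v)$.

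In context $(F_Z,v)$, the set $X$ is a coalition of nonfaulty agents. It can run private copies of the agents in $Z$, each with input 1. The copies exchange messages with each other and with $X$, but not with $B$. The decisions of $X\cup B$ are then distributed exactly as in context $(F',v)$. The deviation cannot benefit $X$, so $p(F_Z,v)\ge p(F',v)=P(v)$. ∎

Lemmas 8 and 9 also hold with the two values exchanged.

**Lemma 10 (Pivotal Agents).** *Let $v$ and $v'$ differ only at agent $\ell$, with $v_\ell=1$ and $v'_\ell=0$. Let $a$ be the number of ones in $v$, and let $b=n+1-a$ be the number of zeros in $v'$. If $P(v)>P(v')$, then*
$$\min(a,b)>t\qquad\text{and}\qquad\max(a,b)>\mu.$$

*Proof.* We have $P(v)>0$ and $P(v')<1$. Lemma 8 and its mirror image give $a>t$ and $b>t$. In particular $a,b\ge2$, so both values occur in $v$ and in $v'$.

Suppose that $a,b\le\mu$. Lemma 9 and its mirror image give
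$$p(F_{\{\ell\}},v)\ \ge\ P(v)\ >\ P(v')\ \ge\ p(F_{\{\ell\}},v').$$
But the first and last terms are equal, since nobody hears from $\ell$. This is a contradiction. ∎

### 4.2 The Exact Thresholds

**Theorem 3.** *Let $1\le t<n$, $k\ge1$ and $|V|\ge2$, in the model of Section 2.*

1. *There is a uniform consensus protocol that is a $k$-resilient ex post equilibrium if and only if*
$$n>2t+\max(t,k).$$
*In particular, there is one that is an ex post Nash equilibrium if and only if $n>3t$.*

2. *For $1\le q\le n$, there is such a protocol that decides the $q$-th largest input in all failure-free runs if and only if*
$$t<q\le n-t\qquad\text{and}\qquad\max(q,\,n+1-q)>t+\max(t,k).$$

*Both statements also hold for non-uniform consensus.*

*Proof.* (1) For sufficiency, apply Theorems 1 and 2 with $q=n-t$. For necessity, change the inputs from all zeros to all ones, one agent at a time. By validity, $P$ goes from 0 to 1, so it increases at some step. At that step Lemma 10 gives $n+1=a+b\ge(t+1)+(\mu+1)$. Hence $n>t+\mu$.

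(2) For necessity, $P$ jumps from 0 to 1 when the number of ones reaches $q$. Apply Lemma 10 with $a=q$ and $b=n+1-q$.

For sufficiency, if $q>\mu$, use Algorithm 1 with quota $q$. Otherwise $\mu<n+1-q\le n-t$. Use Algorithm 1 with quota $n+1-q$ and with the order of $V$ reversed. Reversal preserves the assumptions on utilities, and the $(n+1-q)$-th smallest input is the $q$-th largest. ∎

For odd $n$ and $k=1$, part 2 shows that the median can be decided exactly when $n>4t$. On binary inputs, the median is the majority value.

The bound $n>3t$ survives cryptographic setup. It also has a quantitative form.

**Corollary 1.** *Let $t<n\le3t$. Allow any trusted setup that is independent of the context, such as signing keys. For every consensus protocol, there is a context in which some agent strictly raises the probability of its own value by ceasing to use one link, while consensus is still reached. If nonfaulty agents always decide within $R$ rounds, some such increase is $\Omega(1/(n^3R))$.*

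*Proof.* Let $\varepsilon\geq 0$ be the supremum of these increases over contexts with binary inputs. Then Lemma 7 holds with additive error $\varepsilon$.

Consider a step in the passage from all zeros to all ones. Since $a+b\le3t+1$, either $\min(a,b)\le t$, or both $a$ and $b$ lie in $\{t+1,\dots,2t\}$. So the argument that $P$ does not increase at this step needs only Lemma 8, or Lemma 9 with $|X|\le t$. Those proofs use incentives only through Lemma 7, and a setup does not affect them. Thus $\varepsilon=0$ is impossible.

With an $R$-round bound, $\pi(R,R)=P(v)$, so no limit is needed in Lemma 9. Each step then applies Lemma 7 at most $O(n^2R)$ times. Summing over the $n$ steps gives $1\le O(n^3R)\,\varepsilon$. ∎

Algorithm 1 uses randomness even though its decision is determined by the context. Definition 1 excludes coalitions that lose messages internally. Both features are necessary, by arguments in the style of [3].

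**Theorem 4.** *Let $1\le t<n$.*

1. *No deterministic consensus protocol is an ex post Nash equilibrium.*
2. *Suppose that any two agents with the same input may pool their information as a coalition, even if slots between them are lost. Then no consensus protocol is a $2$-resilient ex post equilibrium.*

*Proof.* Suppose that such a protocol exists. In each part we show that $P(v)$ does not depend on $v_\ell$, for any agent $\ell$. Then $P$ is constant, which contradicts validity.

(1) Let all agents decide by round $R$ in the failure-free run on $v$. Declare $\ell$ faulty and lose all its outgoing slots after round $R$. The outcome is unchanged. Now lose its remaining outgoing slots one at a time, latest first.

At each step, the receiver of the slot can turn either of the two runs into the other. It can ignore a delivered message. It can also act as if a lost message had arrived, because the context determines that message. So the two runs give the receiver equal utility, and they have the same outcome. At the end nobody hears from $\ell$, so the outcome does not depend on $v_\ell$.

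(2) Declare $\ell$ faulty and cut its links one at a time. If the ends of a link have different inputs, Lemma 7 shows that $p$ is unchanged. If they have the same input, either end can imitate the cut, and together they can undo it by pooling their messages. So again $p$ is unchanged. Hence $P(v)=p(F_{\{\ell\}},v)$, which does not depend on $v_\ell$. ∎

## 5. Conclusion

Synchronous rational uniform consensus with general omission failures needs no assumption about what agents know of the inputs and the failure pattern, provided that $n>3t$. Below that threshold, some informed agent can always profit by faking a link failure. For the coalitions of Definition 1, the threshold is $n>2t+\max(t,k)$. The price is fairness. By Lemma 8, when only two values are present, a value held by at most $t$ agents can never win a failure-free run.

Several questions remain open. (a) What is the exact threshold under crash failures alone? Our protocol applies, but our lower bound does not. (b) Can the threat of deciding $\perp$ be removed, or made sequentially rational? (c) What can be achieved against coalitions that lose messages internally but have no side channel? (d) Which voting rules beyond order statistics can be implemented?

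## References

[1] Y. Zhang, B. Shen, Y. Zhao. Rational uniform consensus with general omission failures. arXiv:2208.07740, 2022.

[2] J. Y. Halpern, X. Vilaça. Rational consensus. PODC 2016. Full version: arXiv:2005.10141.

[3] X. Bei, W. Chen, J. Zhang. Distributed consensus resilient to both crash failures and strategic manipulations. arXiv:1203.4324, 2012.

[4] I. Abraham, D. Dolev, J. Y. Halpern. Distributed protocols for leader election: a game-theoretic perspective. DISC 2013.

[5] Y. Afek, Y. Ginzberg, S. Landau Feibish, M. Sulamy. Distributed computing building blocks for rational agents. PODC 2014.

[6] I. Harel, A. Jacob-Fanani, M. Sulamy, Y. Afek. Consensus in equilibrium: can one against all decide fairly? OPODIS 2019.

[7] A. Clementi, L. Gualà, G. Proietti, G. Scornavacca. Rational fair consensus in the GOSSIP model. IPDPS 2017.

[8] A. Groce, J. Katz, A. Thiruvengadam, V. Zikas. Byzantine agreement with a rational adversary. ICALP 2012.

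[9] A. Ranchal-Pedrosa, V. Gramoli. Rational agreement in the presence of crash faults. IEEE Blockchain 2021.

[10] A. S. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin, C. Porth. BAR fault tolerance for cooperative services. SOSP 2005.

[11] G. Neiger, S. Toueg. Automatically increasing the fault-tolerance of distributed algorithms. Journal of Algorithms 11(3), 1990.

[12] P. Raïpin Parvédy, M. Raynal. Optimal early stopping uniform consensus in synchronous systems with process omission failures. SPAA 2004.

[13] M. Pease, R. Shostak, L. Lamport. Reaching agreement in the presence of faults. Journal of the ACM 27(2), 1980.

[14] D. Dolev, H. R. Strong. Authenticated algorithms for Byzantine agreement. SIAM Journal on Computing 12(4), 1983.

[15] H. Moulin. On strategy-proofness and single peakedness. Public Choice 35(4), 1980.

[16] D. Stolz, R. Wattenhofer. Byzantine agreement with median validity. OPODIS 2015.

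[17] L. Lamport. Constructing digital signatures from a one way function. Technical Report CSL-98, SRI International, 1979.

[18] T. Rabin, M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. STOC 1989.

[19] J. Gray. Notes on data base operating systems. In *Operating Systems: An Advanced Course*, LNCS 60, 1978.
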